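# Greedy Scores Cannot Replace Enumeration in Submodular Knapsack Maximization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy Power Density chooses elements by marginal gain divided by a power of the cost. We ask whether any score can reach the optimal ratio $1-1/e$ without enumeration. Let costs lie in $[1,r]$ and let $b$ be the budget. When $r$ and $b/r$ exceed a (very large) absolute constant, the answer is no. A single coverage instance holds every score that strictly increases with the current marginal gain to ratio $1-1/e-\Omega(r/b)$. The score may change at each step and be chosen with hindsight, and $\Omega(\sqrt{b/r})$ elements may be changed optimally afterwards. In the same region, enumerating one initial element suffices to reach $1-1/e$. For scores that divide the gain by a fixed function of the cost, we determine the best ratio to first order as $r/b\to0$ with $r\ge2$: it is $1-1/e-(1+o(1))\,r/(2eb)$.

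## 1 Introduction

Let $f:2^V\to\mathbb R_{\ge0}$ be monotone and submodular with $f(\emptyset)=0$, and write $f(u\mid S)=f(S\cup\{u\})-f(S)$. Each element has a cost $c(u)\in[1,r]$. A set is feasible if its cost is at most $b$, and OPT is a feasible set of maximum value.

Greedy Power Density [1] ranks elements by $f(u\mid S)/c(u)^\theta$. For $\theta=1$, the analysis in [1] gives the ratio $1-e^{-1+r/b}$, which is about $r/(eb)$ below the optimal ratio $1-1/e$. Can a better score remove this deficit? The following definition treats all scores at once.

**DEFINITION 1.1 (GREEDY SET).** A feasible set is *greedy* if it can be built from $\emptyset$ one element at a time, where each added element has the largest marginal gain among the unchosen elements of the same cost.

Any score that strictly increases with the marginal gain produces only greedy sets. It may depend arbitrarily on the cost, the step and the instance. Restarting with other scores and branching over them also produce only greedy sets.

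**THEOREM 1.2.** There are absolute constants $r_0,\gamma>0$ with the following property. For all $r\ge r_0$ and $b\ge r_0r$, there is a weighted coverage instance with three distinct costs in which every feasible set that differs from a greedy set in at most $\gamma\sqrt{b/r}$ elements has value at most
$$\Big(1-\frac1e-\gamma\,\frac rb\Big)f(\mathrm{OPT}).$$

So plain density greedy already has the best possible order of deficit in this region. Neither a different score nor an exhaustive search over the last few elements repairs it. Two further results complete the picture for small $r/b$.

- For $r\ge2$, the best score of the form $f(u\mid S)/g(c(u))$ halves the deficit above, asymptotically (Theorem B.3).
- Enumerating one element at the *start* removes the deficit (Lemma C.1).

**Earlier work.** Sviridenko [2] reached $1-1/e$ by enumerating triples. Feldman, Nutov and Shoham [3] and Kulik, Schwartz and Shachnai [4] showed that pairs suffice. Jiang et al. [5] recently used singletons, with $O(n^2)$ queries for $n=|V|$. The exponential density in Section B is theirs, and Lemma C.1 is a short companion to their result, not a faster algorithm.

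The upper bounds we know for algorithms without enumeration concern particular rules. Greedy+Max has ratio $1/2$ [6]. Greedy+Singleton has ratio about $0.42944$, and this drops to $0$ for any fixed exponent other than $1$ [7]. In the priority model [8], the hard instance is chosen after the rule. Theorem 1.2 instead uses one instance for all rules. The instance in Lemma B.2 adapts the construction of Nemhauser and Wolsey [9].

**Idea of the proof.** Suppose the budget holds about $k$ light elements, and measure the logarithm of the uncovered value in units of $1/k$. Taking discrete steps gains half a unit over the bound $1/e$. If the last element fails to fit, a whole unit is lost.

Our instance has two heavy element types with tiny discounts on their costs. The last element fits only if the right discounts have been collected. We set the marginal gains so that no strategy does better than taking an independent Poisson(1) number of each heavy type. That strategy misses the discounts with probability $e^{-1}+e^{-2}$, which exceeds $1/2$.

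**Scope.** The constants are not optimized: $r_0$ is very large and $\gamma$ is very small. Theorem 1.2 concerns the exact threshold and the order of the deficit, not typical performance. It is not a query lower bound. It does not cover repeated local search, approximate selection by sampling or thresholds, or marginals taken at fractional solutions as in [10].

## A Analysis of Greedy Sets

Fix $\beta=10^{-5}$, $L=10^8$ and $h=10^{10}$, and let $k$ be a sufficiently large integer. Constants in $O(\cdot)$ may depend on $\beta,L,h$, so they are absolute.

Elements have type $0$ (*light*) or type $1$ or $2$ (*heavy*). The types have weights $w_0=1$ and $w_1=w_2=h$. Their costs are $1$, $h-k^{-2}$ and $h-k^{-4}$, and the budget is $k-k^{-2}-k^{-4}$.

For a set $Z$, let $w(Z)$ be its total weight, and let $N(Z)=(N_1,N_2)$ count its heavy elements by type. Call $N$ *short* if $N_1=0$ or $N=(1,0)$.

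**LEMMA A.1.** A feasible set $Z$ has $w(Z)\le k$. If $w(Z)=k$, then $N(Z)$ is not short.

**PROOF.** The cost of $Z$ is $w(Z)-N_1k^{-2}-N_2k^{-4}\ge(1-k^{-2})w(Z)$, which exceeds $k$ when $w(Z)\ge k+1$. At weight $k$, feasibility requires $N_1k^{-2}+N_2k^{-4}\ge k^{-2}+k^{-4}$. Since $N_2\le k$, this fails for short $N$. □

For $s\in[0,1]$, let $\Phi(s,N)$ be the probability that $N+(P_1,P_2)$ is short, where $P_1,P_2$ are independent Poisson variables of mean $1-s$. With $p=e^{s-1}$,
$$\Phi(s,N)=\begin{cases}p+(1-s)p^2,&N=(0,0),\\ p,&N_1=0,\ N_2\ge1,\\ p^2,&N=(1,0),\\ 0,&N\text{ not short}.\end{cases}$$
Let $\mathbf 1_j$ be the $j$th unit vector, and put $\pi_j(s,N)=\Phi(s,N)-\Phi(s,N+\mathbf 1_j)$. The formulas give
$$0\le\pi_j\le1,\qquad \partial_s\Phi=\pi_1+\pi_2,\qquad \Phi(0,0)=e^{-1}+e^{-2}>0.5032.\tag1$$

Let $\chi(s)$ be $0$ for $s\le1-2\beta$, be $1$ for $s\ge1-\beta$, and be linear in between. For $j=1,2$, define
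$$T_j(s,N)=\max\big\{\pi_j(s,N)+2\beta+e^s\,[N=0],\ \ 7\chi(s)\big\},$$
where $[\cdot]$ denotes an indicator. Then $0\le T_j\le7$, and $T_j$ is $(L/2)$-Lipschitz in $s$.

Increasing $N$ never increases $T_j$. When $N$ leaves $0$, the lost term $e^s$ is at least every $\pi_j$. After that, $\pi_j$ either stays the same or becomes $0$.

A *word* is a string over $\{0,1,2\}$ of total weight at most $k$. For a word $\nu$, define $w(\nu)$ and $N(\nu)$ as for sets, and let $s(\nu)=w(\nu)/k$. We abbreviate $T_j(s(\nu),N(\nu))$ to $T_j(\nu)$, and similarly for $\Phi$ and $\pi_j$. A *step* appends one letter. Define
$$z_j(\emptyset)=T_j(\emptyset),\qquad z_j(\nu i)=\max\{T_j(\nu i),\ z_j(\nu)-Lw_i/k\}.$$

**LEMMA A.2.** For $j=1,2$, the following hold.

1. $T_j(\nu)\le z_j(\nu)\le7$, and $z_j(\nu)=7$ if $s(\nu)\ge1-\beta$.
2. $|z_j(\nu i)-z_j(\nu)|\le Lw_i/k$.
3. Along any word, the sum of $(z_1-T_1+z_2-T_2)/k$ over the starting points of its light steps is at most $\beta$.

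**PROOF.** The first claim follows by induction. The second follows from the definition and from $T_j(\nu i)\le T_j(\nu)+Lw_i/(2k)$.

Along a word, the function $T_j(\cdot,N)$ changes at most twice. In every other step, the lag $z_j-T_j$ falls by at least $Lw_i/(2k)$ or ends at $0$. The lag starts at $0$ and never exceeds $7$. It is therefore positive at the start of at most $2(14k/L+1)$ light steps. The sum is at most $392/L+28/k\le\beta$. □

The *kind* of a nonempty word is its last letter, with one exception. If that letter is $j\in\{1,2\}$ and is the first heavy letter of the word, the kind is $j^*$. For every word $\nu$, put
$$x_0=\frac1k+\frac{z_1+z_2+\beta}{k^2},\qquad x_j=\frac{h-z_j+\beta}{k},\qquad x_{j^*}=x_j-\frac{e^{s}}{k},$$
with all quantities evaluated at $\nu$. Let $U(\emptyset)=1$ and $U(\nu i)=U(\nu)(1-x_\kappa(\nu))$, where $\kappa$ is the kind of $\nu i$. Finally, define
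$$y_\kappa=Ux_\kappa,\qquad m_j=U\,\frac{h-z_j}{k}\quad(j=1,2),\qquad m_0=U-m_1-m_2,$$
and $\hat m_\ell(\nu)=m_\ell(\nu)-m_\ell(\emptyset)/10$ for $\ell=0,1,2$.

**LEMMA A.3.** In a step of weight $\omega k$, each of $\ln U$, $\ln y_\kappa$ and $\ln m_\ell$ decreases by an amount in $[0.98\omega,\,1.02\omega]$. Moreover, $\hat m_\ell\ge m_\ell(\emptyset)/4$, and $\ln\hat m_\ell$ decreases by at least $1.08\omega$ and at most $O(1/k)$.

**PROOF.** We have $|kx_\kappa-h|\le10$ for heavy kinds, and $x_0=1/k+O(k^{-2})$. So $\ln U$ decreases by $(1\pm0.001)\omega$.

By Lemma A.2, each of $\ln(h-z_j)$, $\ln x_j$ and $\ln x_{j^*}$ changes by at most $(L+3)\omega/(h-10)\le0.011\omega$. The changes in $\ln x_0$ and $\ln(m_0/U)$ are $O(\omega/k)$. This proves the first claim.

Consequently $e^{-1.02}m_\ell(\emptyset)\le m_\ell\le m_\ell(\emptyset)$, which gives the lower bound on $\hat m_\ell$. Also $d\ln\hat m_\ell/d\ln m_\ell=m_\ell/\hat m_\ell\in[10/9,\,4]$, which gives the last claim. □

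**DEFINITION A.1 (HARD INSTANCE).** The universe consists of three regions $\Omega_\ell$ of measure $m_\ell(\emptyset)$, and two atoms of measure $1/k$ each. The value of a set is the measure it covers.

One tenth of each region is reserved. The rest of $\Omega_\ell$, normalized to a probability space, carries independent bits $\xi_a$, one for each nonempty word $a$, with
$$\Pr[\xi_a=1]=1-\hat m_\ell(a)/\hat m_\ell(a^-).$$
Here $a^-$ is $a$ without its last letter. The elements are as follows.

- Each nonempty word $a$ is a *decoy*, whose type is its last letter. It covers the unreserved points where $\xi_a=1$ and $\xi_{a'}=0$ for all shorter nonempty prefixes $a'$ of $a$. Decoys of starred kind also cover both atoms.
- For $j=1,2$, an element $o_j$ of type $j$ covers $\Omega_j$ and the $j$th atom.
- The region $\Omega_0$ is cut into $k-2h$ equal parts, evenly on the reserved tenth and independently of the bits elsewhere. Each part is covered by one light element.

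The universe can be taken finite. The elements that are not decoys cover everything and cost exactly the budget. They form OPT, and $f(\mathrm{OPT})=1+2/k$.

Let $F$ denote the measure covered within the three regions. Let $S_\nu$ be the set of nonempty prefixes of $\nu$. Within the regions, the decoys of $S_\nu$ cover disjoint sets and leave measure $m_\ell(\nu)$ of $\Omega_\ell$ uncovered. Hence $F(S_\nu)=1-U(\nu)$, and a decoy $a$ of kind $\kappa$ has $F(\{a\})=y_\kappa(a^-)$.

**LEMMA A.4.** Let $\nu$ be a word. A decoy $a\notin S_\nu$ of kind $\kappa$ satisfies $F(a\mid S_\nu)\le y_\kappa(\nu)$, with equality exactly when $a^-=\nu$. An element $o\in\mathrm{OPT}$ of type $i$ satisfies $F(o\mid S_\nu)<y_i(\nu)$.

**PROOF.** If $a$ extends $\nu$, it is disjoint from $S_\nu$ within the regions. Its marginal is then $y_\kappa(a^-)$, and $y_\kappa$ strictly decreases along words.

Otherwise, let $\mu$ be the longest common prefix of $a$ and $\nu$. It is a proper prefix of both, so $\Delta=s(\nu)-s(\mu)>0$. The points covered by $a$ are not covered by $S_\mu$. The bits of $S_\nu\setminus S_\mu$ are independent of the bits that define $a$. Thus, in $\Omega_\ell$, the fraction of these points left uncovered by $S_\nu$ is $\hat m_\ell(\nu)/\hat m_\ell(\mu)$. Lemma A.3 gives
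$$F(a\mid S_\nu)\le e^{-1.08\Delta}\,y_\kappa(a^-)\le e^{-1.08\Delta}\,y_\kappa(\mu)\le e^{-0.06\Delta}\,y_\kappa(\nu).$$

For the heavy optimal elements, $F(o_j\mid S_\nu)=m_j=y_j-\beta U/k$. A light optimal element has marginal
$$\frac{m_0}{k-2h}=U\Big(\frac1k+\frac{z_1+z_2}{k(k-2h)}\Big),$$
which is less than $y_0$ for large $k$. □

**LEMMA A.5.** Every greedy set is $S_\nu$ for some word $\nu$.

**PROOF.** Suppose the current set is $S_\nu$ and an element of type $i$ is added. By Lemma A.1, $\nu i$ is a word. We show that it is the unique element of type $i$ with the largest marginal gain.

For $i=0$, this is Lemma A.4. Now let $i=j$ be heavy. If $N(\nu)\ne0$, both atoms are covered and $\nu j$ has kind $j$. The claim again follows from Lemma A.4, since $y_{j^*}<y_j$.

If $N(\nu)=0$, both atoms are uncovered and $U(\nu)=e^{-s(\nu)}+O(1/k)$. The decoy $\nu j$ has kind $j^*$ and marginal gain
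$$y_{j^*}+2/k=y_j+1/k+O(k^{-2}).$$
Other decoys of kind $j^*$ gain strictly less, and decoys of kind $j$ gain at most $y_j$. The element $o_j$ gains $y_j+1/k-\beta U/k$, which is also less for large $k$. □

Let $I(Z)$ be the number of atoms that $Z$ leaves uncovered. Then $I(S_\nu)=2\,[N(\nu)=0]$. Define
$$\Gamma(\nu)=-k\ln U(\nu)-w(\nu),\qquad G(\nu)=\Gamma(\nu)+2-e^{s(\nu)}I(S_\nu).$$
A light step changes $\Gamma$ by
$$\frac{z_1+z_2+\beta+1/2}{k}+O(k^{-2}),\tag2$$
and a heavy step of kind $\kappa$ changes it by
$$kx_\kappa-h+O(1/k).\tag3$$

**LEMMA A.6.** Every word satisfies $G(\nu)\le\Phi(\nu)-0.002$.

**PROOF.** For the empty word, $G-\Phi<-0.5032$.

Consider a heavy step of type $j$. If it is not the first heavy step, Equation (3) shows that $G$ changes by $-z_j+\beta+O(1/k)$. If it is the first, the atoms add $2e^s$ and the starred kind subtracts $e^s$. The change is then $-z_j+\beta+e^s+O(1/k)$.

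Since $z_j\ge T_j$, in both cases the change is at most $-\pi_j-\beta+O(1/k)\le-\pi_j$. By (1), the change in $\Phi$ is at least $-\pi_j$. So heavy steps do not increase $G-\Phi$.

By (1) and (2), a light step changes $G-\Phi$ by
$$\frac{z_1+z_2+\beta+\frac12-2e^s[N=0]-\pi_1-\pi_2}{k}+O(k^{-2}).$$
By the definition of $T_j$, this is at most
$$\frac{\frac12+5\beta+14\chi+(z_1-T_1)+(z_2-T_2)}{k}+O(k^{-2}).$$
There are at most $k$ light steps, and at most $2\beta k+1$ of them start with $\chi>0$. With Lemma A.2, the total increase is at most $\frac12+34\beta+O(1/k)$. The lemma follows. □

**LEMMA A.7.** There is an absolute constant $\gamma_0>0$ such that the following holds. If $Z$ is feasible and $t:=|Z\triangle S_\nu|\le\gamma_0\sqrt k$ for some word $\nu$, then
$$R:=1-\frac{f(Z)}{f(\mathrm{OPT})}\ge\frac1e\Big(1+\frac{0.001}{k}\Big).$$

**PROOF.** Put $\bar U=1-F(Z)$, so that $R=(\bar U+I(Z)/k)/(1+2/k)$.

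Lemma A.6 gives $\Gamma(\nu)<5$, and every single element has value $O(1/k)$. If $s(\nu)<1-\beta/2$, then $R\ge e^{-1+\beta/2}-O((t+1)/k)$, which suffices. So assume $s(\nu)\ge1-\beta/2$.

Let $\mu$ be the shortest prefix of $\nu$ with $s(\mu)\ge1-\beta$. Call the elements of $S_\mu$ *early* and those of $S_\nu\setminus S_\mu$ *late*. From $\mu$ onward, $z_1=z_2=7$. For a late heavy decoy $a$ of kind $\kappa$, let $\rho(a)=h-kx_\kappa(a^-)\ge7-\beta$. By (2) and (3),
$$\Gamma(\nu)\le\Gamma(\mu)+15\beta-\sum_{a\text{ late heavy}}\big(\rho(a)-O(1/k)\big).\tag4$$

Let $Y=S_\nu\setminus Z$ and $X=Z\setminus S_\nu$. Each bit equals $1$ with probability $O(1/k)$. Hence, within the regions, a decoy overlaps any other element in measure $O(k^{-2})$. Since the decoys of $S_\nu$ are disjoint there,
$$\bar U\ge U(\nu)+\sum_{a\in Y}F(\{a\})-\sum_{u\in X}F(u\mid S_\nu)-O(t^2/k^2).\tag5$$
In units of $U(\nu)/k$, Lemmas A.3 and A.4 bound the terms as follows.

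- A removed light element contributes at least $1$.
- A removed late heavy element $a$ contributes at least $h-\rho(a)$.
- A removed early heavy element $a$ has $U(a^-)\ge(1+\beta/3)U(\nu)$. It contributes at least $(1+\beta/3)(h-10)\ge h+7$.
- An added light element subtracts at most $1+O(1/k)$.
- An added heavy element subtracts at most $h-7+\beta$.

Substitute these bounds in (5), take logarithms, and apply (4). For each removed late heavy element, the two terms $\rho(a)$ cancel. Let $H$ be the number of heavy elements in $Z\triangle S_\mu$. We obtain
$$-k\ln\bar U\le w(Z)+\Gamma(\mu)+15\beta-6.9H+O\big((t+1)^2/k\big).\tag6$$

If $\bar U\ge e^{-1}(1+3/k)$, the lemma holds directly. Otherwise,
$$-k\ln R\le-k\ln\bar U-e\,I(Z)+2+O(1/k).$$
Lemma A.6 gives $\Gamma(\mu)+2\le\Phi(\mu)-0.002+e\,I(S_\mu)$. For small $\gamma_0$ and large $k$, combining these with (6) yields
$$-k\ln R\le w(Z)+\Phi(\mu)+e\big(I(S_\mu)-I(Z)\big)-6.9H-0.001.$$

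If $H\ge1$, the right side is at most $k+1+2e-6.9<k-0.001$.

If $H=0$, then $I(Z)=I(S_\mu)$ and $N(Z)=N(\mu)$. By Lemma A.1, either $w(Z)\le k-1$, or $w(Z)=k$ and $\Phi(\mu)=0$. So the right side is at most $k-0.001$. □

**THEOREM A.8 (Theorem 1.2).** For $r\ge r_0$ and $b\ge r_0r$, there is a weighted coverage instance with three distinct costs in which every feasible set within Hamming distance $\gamma\sqrt{b/r}$ of a greedy set has ratio at most $1-1/e-\gamma r/b$.

**PROOF.** Take $k=\lceil hb/r\rceil+1$, so that $b/r\le k\le2hb/r$. Scale the costs of Definition A.1 so that the budget is $b$. The scale factor lies in $[r/(2h),\,r/h]$, so all costs lie in $[1,r]$ when $r\ge2h$. Choose $r_0\ge2h$ large enough for the lemmas above to apply. Lemmas A.5 and A.7 give the result with $\gamma=\min\{\gamma_0,\ 0.001/(2eh)\}$. □

## B Analysis of Transformed Densities

For a positive function $g$, *$g$-Greedy* repeatedly adds the element that maximizes $f(u\mid S)/g(c(u))$ among those that still fit. Ties go to the cheaper element. Greedy Power Density corresponds to $g(c)=c^\theta$. *Exponential Greedy* uses $g(c)=1-e^{-c/b}$.

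**LEMMA B.1.** Let the budget be $1$, and let all costs be at most a sufficiently small $\lambda$. Suppose a set $Q$ has $c(Q)\le1-\mu$ and $f(Q)\ge1$, where $0\le\mu<1$. The output $S$ of Exponential Greedy satisfies
$$1-f(S)\le\exp\Big(-\frac{1-\lambda}{1-\mu}\Big).\tag7$$
If $\mu\le1000\lambda$, it also satisfies
$$1-f(S)\le e^{-1}\big(1+\lambda/2-\mu+O(\lambda^{3/2})\big).\tag8$$

**PROOF.** Let $S_0,\dots,S_l$ be the successive sets, with $U_i=1-f(S_i)$ and $t_i=c(S_i)$. Let $c_i$ and $d_i$ be the cost and score of the $i$th element. The scores are non-increasing.

We may assume $U_l>0$. Then some element was left out, so $t_l>1-\lambda$. Let $j$ be the first index with $t_j>1-\lambda$. Put $q=\sum_{o\in Q}c(o)^2\le\lambda$ and $C=\sum_{o\in Q}g(c(o))$. Then $C\le1-\mu$ and $C\le1-\mu-q/2+\lambda^2$.

In each step $i\le j$, every element fits, so submodularity gives $U_{i-1}\le d_iC$. By Bernoulli's inequality,
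$$U_i\le U_{i-1}\big(1-g(c_i)/C\big)\le U_{i-1}e^{-c_i/C}.$$
Thus $U_i\le e^{-t_i/C}$ for $i\le j$, which proves (7). When $\mu\le1000\lambda$, it also gives
$$U_j\le e^{-1}\big(1+(1-t_j)-\mu-q/2+O(\lambda^2)\big).\tag9$$

For (8), we may assume $U_l\ge e^{-1}(1-1000\lambda)$. Let $i$ be the last index with $t_i\le1-\sqrt\lambda$. Steps $i+1,\dots,j$ spend at least $\sqrt\lambda-\lambda$, and gain at least $(1-\lambda)d_j$ per unit of cost. Their total gain is at most $U_i-U_l\le e^{-1}(\sqrt\lambda+O(\lambda))$. Hence $d_j\le e^{-1}(1+O(\sqrt\lambda))$.

Let $\tau(x)$ be the total cost of the elements of $Q$ that cost more than $x$. Then $\int_0^\infty\tau(x)\,dx=q$. Set $d_{l+1}=0$ and $t_{l+1}=1$. An element that no longer fits did fit in step $j$, so its marginal gain is at most $d_j$ times its cost. For $j<i\le l+1$, this gives
$$U_l\le U_{i-1}\le d_i+d_j\,\tau(1-t_{i-1}).$$
Multiply by $t_i-t_{i-1}$ and sum. Since $\tau(1-t)$ is non-decreasing in $t$,
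$$U_j-U_l\ge(1-\lambda)\big((1-t_j)U_l-d_jq\big)\ge e^{-1}(1-t_j-q)-O(\lambda^{3/2}).$$
Combining this with (9) and $q\le\lambda$ proves (8). □

**LEMMA B.2.** Fix an integer $t\ge0$. For $r\ge2$ and sufficiently large $b/r$, there is a coverage instance with the following property. For every $g$, every feasible set within Hamming distance $t$ of a partial solution of $g$-Greedy has ratio at most
$$1-\frac1e-\frac{r}{2eb}+O_t\big((r/b)^2\big).$$

**PROOF.** Let $k=\lceil b/r\rceil+1$, $d=b/k$ and $m=t+2$. For a sufficiently small $\varepsilon>0$, *cheap* elements cost $d-(k-m)\varepsilon$ and *expensive* elements cost $d+m\varepsilon$. Both costs lie in $[1,r]$. A set is feasible exactly when it has at most $k-1$ elements, or has $k$ elements of which at least $m$ are cheap.

The optimum partitions a probability space. It has $m$ cheap elements of measure $v_C=1/k-2/k^2$, and $k-m$ expensive elements of measure
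$$v_E=\frac{1-mv_C}{k-m}=\frac1k+O_t(k^{-3}).$$
Add $k$ cheap decoys of measure $v_C+k^{-3}$ and $k$ expensive decoys of measure $v_E+k^{-3}$. The decoys are independent of each other and of the partition.

At a set of decoys, each unchosen element gains its own measure times the uncovered measure. So $g$-Greedy takes decoys of one class for as long as they fit. If the class is expensive, it takes $k-1$ of them, after which nothing fits. Let $Z$ be feasible and within distance $t$ of a partial solution.

In the expensive case, $Z$ has fewer than $m$ cheap elements, so $|Z|\le k-1$. Its uncovered measure is at least
$$(1-1/k)^{k-1}\big(1-O_t(k^{-2})\big)=e^{-1}\Big(1+\frac1{2k}-O_t(k^{-2})\Big).$$
In the cheap case, $|Z|\le k$ and all but $t$ of its elements are cheap decoys. Its uncovered measure is at least $e^{-1}\big(1+\frac3{2k}-O_t(k^{-2})\big)$.

Finally, $1/k=r/b-O((r/b)^2)$. □

Apply (8) with $Q=\mathrm{OPT}$, $\mu=0$ and $\lambda=r/b$, after scaling. Together with Lemma B.2, this gives the following theorem.

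**THEOREM B.3.** For $r\ge2$ and $r/b\to0$, the best worst-case ratio of $g$-Greedy is
$$1-\frac1e-\frac{r}{2eb}\pm O\big((r/b)^{3/2}\big).$$
Exponential Greedy attains it. Choosing $g$ separately for each instance, and then changing a fixed number of elements optimally, improves only the error term.

## C Corollaries for Enumeration and Greedy Power Density

**LEMMA C.1.** Suppose $r/b$ is below a sufficiently small absolute constant. Every instance then has an element $a$ and a cost cap for which the following procedure achieves ratio $1-1/e$. Take $a$, then run Exponential Greedy with the remaining budget on the elements whose cost is at most the cap.

**PROOF.** Scale $f(\mathrm{OPT})$ to $1$, and put $\lambda_0=r/b$. Let $a\in\mathrm{OPT}$ have the largest singleton value, and call that value $v$. Measure costs as fractions of $b-c(a)$, so that every cost is at most $2\lambda_0$. We apply Lemma B.1 to $f(\cdot\mid\{a\})$, suitably scaled.

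If $v\ge2\lambda_0$, use the cap $2\lambda_0$ and $Q=\mathrm{OPT}\setminus\{a\}$. By (8), the output falls short of $1$ by at most $(1-v)e^{-1}(1+\lambda_0+O(\lambda_0^{3/2}))\le e^{-1}$.

Otherwise, let $\lambda=1.9v$, and let $D$ consist of the elements of $\mathrm{OPT}\setminus\{a\}$ that cost more than $\lambda$. If $D$ costs more than $0.01$, replace it by a subset whose cost lies in $[0.005,0.01]$, and reset $\lambda=2\lambda_0$.

Let $\mu$ be the cost of $D$, so that $f(D)\le|D|v\le\mu/1.9$. Use the cap $\lambda$ and $Q=\mathrm{OPT}\setminus(D\cup\{a\})$. This set respects the cap, costs at most $1-\mu$, and has residual value at least $1-v-\mu/1.9$.

If $\mu\le1000\lambda$, then $\lambda$ was not reset. By (8), the output has value at least
$$1-\frac1e+\frac{0.05v}{e}+\mu\Big(\frac1e-\frac{1-1/e}{1.9}\Big)-O(v^{3/2}).$$
The coefficient of $\mu$ is positive, so this is at least $1-1/e$.

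If $1000\lambda<\mu\le0.01$, then (7) gives value at least
$$\Big(1-\frac{\mu}{1.9}\Big)\big(1-e^{-1-0.998\mu}\big)\ge\Big(1-\frac\mu{1.9}\Big)\Big(1-\frac1e+0.36\mu\Big)\ge1-\frac1e.\qquad\square$$

When costs may be comparable to the budget, power densities face a much larger barrier.

**LEMMA C.2.** Let Greedy Power Density choose any real exponent at each step, with hindsight, and augment each partial solution by the best element that fits. Its worst-case ratio over all $(r,b)$ is exactly $1/2$.

**PROOF.** The choice $\theta=1$ is Greedy+Max, which guarantees $1/2$ [6].

For the upper bound, take a modular function with budget $2$ and four elements. Two have cost $1$ and value $1$. The third has cost $1-\varepsilon$ and value $\varepsilon$, and the fourth has cost $1+\delta$ and value $1+\varepsilon$.

The third element outscores the first two when $\theta>\theta_0:=\ln\varepsilon/\ln(1-\varepsilon)$. For small $\delta>0$, the fourth outscores them whenever $\theta\le\theta_0$. So the first choice is always one of the last two elements. Every feasible set containing either has value at most $1+2\varepsilon$, as does every singleton. The optimum is $2$. □

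These results divide the $(r,b)$-plane as follows, after enlarging $r_0$ if necessary:
$$\mathcal R_1:=\{r\le b/\lfloor b\rfloor\},\qquad \mathcal R_2:=\{r\ge2,\ b\ge r_0r\},\qquad \mathcal R_3:=\{r\ge r_0,\ b\ge r_0r\}.$$

- On $\mathcal R_1$, the constraint is a cardinality constraint, and $\theta=0$ attains $1-1/e$ [1].
- On $\mathcal R_2$, the best cost transformation has deficit $r/(2eb)$, up to $O((r/b)^{3/2})$.
- On $\mathcal R_3$, the best score of any kind has deficit $\Theta(r/b)$. One enumerated initial element is necessary and sufficient for greedy steps to reach $1-1/e$.

The constant in this $\Theta(r/b)$ remains open, as does the smallest cost ratio at which every score fails.
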